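# From $S^{-1/d}$ to $S^{-3/d}$: Near-Minimax Calibration of Wasserstein Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein ball around a learned conditional distribution can be calibrated on $N$ contexts, with $S$ outcomes each, so that it contains the true conditional distribution with prescribed marginal probability. In dimension $d$, the recently proposed Sinkhorn calibration can have radius of order $S^{-1/d}$ even when the predictor is exact. We obtain the same finite-sample coverage with a polynomially smaller radius, for $W_1$ when $d\ge7$ and for $W_2$ when $d\ge13$. Let $N\ge S$ and $L=\min\{S,\log(eN)\}$. If the predictor is accurate on most contexts, the minimax radius is of order $(S^2L)^{-1/d}$. It decreases to $S^{-3/d}$ as $N$ grows, and no number of contexts reduces it further. Our rule adapts to the unknown accuracy of the predictor. For $W_1$ it is minimax at every accuracy level, up to a factor $\log(eL)=O(\log\log N)$.

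## 1 Introduction

Distributionally robust optimization (DRO) protects a decision against errors in a predicted distribution by optimizing over a ball around the prediction. The ball must be large enough to contain the truth, but every increase in its radius weakens the resulting certificate. We therefore ask for the smallest radius that the calibration data can justify.

Anonymous (2026, Theorems 3.1 and 3.2) calibrate the radius by a corrected conformal quantile of empirical Sinkhorn divergences. They prove finite-sample marginal coverage for $W_1$ and $W_2^2$. Their score compares the prediction with an empirical measure on $S$ points, so their radius inherits the quantization error $S^{-1/d}$, however accurate the predictor is and however large $N$ is.

This error is not necessary for coverage. A calibration rule only has to bound the *fraction* of contexts on which the predictor is inaccurate. It may therefore use signed scores that are very noisy on each context, provided that their expectations behave like the rejection probabilities of a powerful test.

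Our contributions are as follows.

(i) **Coverage with a smaller radius.** Suppose the $W_p$ error of the predictor is at most an unknown $r$ on most contexts. With $a=(SL)^{-1/d}$, our valid radius has order
$$
\Psi(r):=r+(S^2L)^{-1/d}+a\,(r/a)^{p/d}, \tag{1}
$$
up to a factor on the first term that depends only on $L$ (Theorem 3.1).

(ii) **Lower bounds.** Every valid rule must pay the first two terms of (1), and must pay the third up to a factor $(\log(eL))^{3/d}$ (Theorem 3.2).

(iii) **Domination.** A variant keeps the nominal coverage and never exceeds the Sinkhorn radius on any dataset (Proposition 3.2). The downstream decision guarantee carries over (Section 4).

### 1.1 Related Work

**Calibrating sets of distributions.** Anonymous (2026) is the closest work, and we adopt its sampling model and coverage criterion. Patel et al. (2024) and Guo (2026) also calibrate Wasserstein radii conformally. Zheng et al. (2026) and Zhang & Zhu (2026) cover a latent distribution from one outcome per context, using sets defined by moment constraints. Lee et al. (2023) use repeated outcomes to strengthen the coverage of prediction sets. Our subject is the smallest possible size of a valid Wasserstein ball.

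**Distribution testing.** Multiscale Wasserstein tests for a single distribution appear in Do Ba et al. (2011) and Deng et al. (2017). In high dimension, exact identity can be tested at $W_1$ separation about $S^{-2/d}$. Canonne et al. (2022) and Kania et al. (2025) study the cost of tolerating error under the null in total variation and $\ell_p$ norms. Our radius falls below $S^{-2/d}$ by pooling contexts, although their distributions are unrelated.

**Populations of coins and the polynomial method.** The distribution of the biases of $N$ coins, each tossed $S$ times, can be learned at accuracy $(S\log N)^{-1/2}$ in a suitable range, down to a limit of $1/S$ (Li et al., 2015; Tian et al., 2017; Vinayak et al., 2019). Lemma 3.1 is a composable form of this effect. It lets us use ideas from quantum query algorithms, whose acceptance probabilities are bounded polynomials (Beals et al., 2001). We borrow amplitude estimation (Brassard et al., 2002) and the idea of sampling a set and then estimating its mass (Bravyi et al., 2011; Chakraborty et al., 2010). The exponent $3/d$ reflects the cube-root collision bound of Aaronson & Shi (2004), which we use through the small-range distributions of Zhandry (2012). All our procedures are classical.

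## 2 Problem Statement

A *model* consists of a law for the feature $X\in\mathbb R^{n_x}$ and conditional distributions $P_x$ for the outcome. The predictor $Q_x=P_\theta(\cdot\mid x)$ is fixed and known. We observe $N$ i.i.d. features $X_i$ and, for each, $S$ conditionally i.i.d. outcomes from $P_{X_i}$. Write $W(x)=W_p(P_x,Q_x)$, with Euclidean ground distance.

**Assumption 2.1.** We have $p\in\{1,2\}$ and $d>6p$. All $P_x$ and $Q_x$ are supported in $\Omega=[0,1]^d$.

No density, and no smoothness in $x$, is assumed. A possibly randomized function $\hat r$ of the calibration data is *valid* if, under every model,
$$
\mathbb P\big(W(X^{\rm test})\le\hat r\big)\ge1-\tau .
$$
The corresponding ambiguity set is $\{P:W_p^p(P,Q_x)\le\hat r^{\,p}\}$.

Fix $0<\tau_0<\tau<1$, with $\tau_0$ as close to $\tau$ as desired. Let $\mathcal M(r)$ be the class of models with $\mathbb P(W(X)>r)\le\tau_0$. These are the models whose oracle radius at level $1-\tau_0$ is at most $r$. On the exceptional contexts the predictor may be arbitrarily wrong. The minimax radius is
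$$
\mathcal R(r):=\sup_{(Q_x)}\ \inf_{\hat r\text{ valid}}\ \sup_{\mathcal M(r)}\ \mathbb E\,\hat r .
$$
Throughout,
$$
L=\min\{S,\log(eN)\},\quad a=(SL)^{-1/d},\quad \Lambda_1(L)=\log(eL),\quad \Lambda_2(L)=L^{2/d}.
$$
The letters $c,C$ denote positive constants depending only on $d,\tau,\tau_0$, and on $\beta$ where it is a parameter. We write $U$ for the uniform law on $\Omega$ and $Pf=\int f\,dP$.

## 3 Calibration with Signed Scores

### 3.1 Scores that simulate a stronger experiment

Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$. For $f:\Omega\to[0,1]$, a *coin of order $m$* is a random sign with mean $\mathsf T_m(1-2Pf)$. A *coin test of size $(t,M)$* proceeds in three steps.

1. It draws auxiliary randomness and at most $t$ samples from $P$.
2. From these it selects finitely many pairs $(f_l,m_l)$ with $\sum_lm_l\le M$.
3. It receives the corresponding coins, conditionally independently, and accepts or rejects.

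The coins are not observable. The next lemma shows that we can nevertheless estimate how often such a test would reject.

**Lemma 3.1 (Unbiased simulation).** *For every coin test of size $(t,M)$ and every integer $B\ge1$, there is a randomized statistic $\phi$ of at most $t+BM$ samples such that, for every $P$,*
$$
\mathbb E\phi=\mathbb P(\text{the test rejects}),\qquad \mathbb E\phi^2\le e^{4M/B}.
$$

The proof is in Appendix A. Averaging over $N$ contexts tolerates a second moment of order $\sqrt N$, so we can afford total order $M\asymp\sqrt{SL}$.

**Proposition 3.1 (A tolerant Wasserstein test).** *For $\beta\in(0,1)$ there is $C_*=C_*(d,\beta)\ge1$ with the following property. Let $1\le\lambda\le s$, $n=s\lambda$ and $(sn)^{-1/d}\le h\le1$, and put*
$$
\Phi(r)=r+n^{-1/d}(n^{1/d}r)^{p/d}+\min\{\Lambda_p(\lambda)r,\ s^{-1/d}\}.
$$
*For every $Q$ there is a coin test of size $(C_*s,C_*\sqrt n)$ that, for every $P$,*

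*(a) rejects with probability at least $1-\beta$ if $W_p(P,Q)>C_*h$;*

*(b) rejects with probability at most $\beta$ if $C_*\Phi(W_p(P,Q))\le h$.*

Appendix B constructs the test.

### 3.2 Coverage and size of the radius

Set $\beta=(\tau-\tau_0)/5$, $s=S/(32C_*^2)$, $\lambda=\min\{s,\log(eN)\}$ and $n=s\lambda$. If $s<1$, or if $N$ is below a constant $N_0(\beta)$, return $\sqrt d$. Otherwise, do the following for each $h\in\{1,\frac12,\frac14,\dots\}$ with $h\ge(sn)^{-1/d}$.

1. For each context $i$, apply Lemma 3.1 to the test of Proposition 3.1 with $Q=Q_{X_i}$ and $B=\lfloor S/(2C_*\sqrt n)\rfloor$. Call the resulting score $\phi_{h,i}$.
2. Form as many disjoint groups of $\lceil4\sqrt{eN}/\beta^2\rceil$ contexts as possible. Let $\hat\mu_h$ be the median of the group means of the scores.
3. Declare that $h$ *passes* if $\hat\mu_h\le\tau_0+2\beta$.

Let $\hat h$ be the smallest grid value that passes together with all larger grid values, or $\infty$ if there is none. Return $\hat r=\min\{C_*\hat h,\sqrt d\}$. This selection is fixed-sequence testing, as in Angelopoulos et al. (2021).

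**Theorem 3.1 (Finite-sample coverage with an adaptive radius).** *Under Assumption 2.1, $\hat r$ is valid for all $N,S\ge1$. For every $r\ge0$ and every model in $\mathcal M(r)$,*
$$
\hat r\le C\Big[\Psi(r)+\min\{\Lambda_p(L)\,r,\ S^{-1/d}\}\Big] \tag{2}
$$
*with probability at least $1-C\log(eS)e^{-c\sqrt N}$. If $N\ge S$, the same bound holds for $\mathbb E\hat r$.*

The proof is in Appendix C. The rule does not use $r$.

*Remark 3.1 (Supports).* The cube may be rescaled, and translated with $x$. This covers the support hypothesis of Anonymous (2026, Theorem 3.2). Their Theorem 3.1 bounds only the two support diameters, say by $D_0$. In that case, center a cube of side $8D_0$ at a point $y\in\operatorname{supp}Q_x$, and let each test also reject if its first sample is farther than $3D_0$ from $y$. This occurs surely if $P_x$ leaves the cube, and never if $W(x)<D_0$. Only the constants change.

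### 3.3 Lower bound

**Theorem 3.2 (Necessary radius).** *Let $N\ge S$, $r\in[0,1]$ and $Q_x\equiv U$. Every valid rule satisfies*
$$
\sup_{\mathcal M(r)}\mathbb E\hat r\ge c\Big[r+(S^2L)^{-1/d}+\frac{a\,(r/a)^{p/d}}{(\log(eL))^{3/d}}\Big]. \tag{3}
$$

Appendix D proves this. Comparing (2) with (3) gives the following.

**Corollary 3.1 (Minimax radius).** *Under Assumption 2.1, let $N\ge S$ and $r\in[0,1]$.*

*(a) If $r\le aS^{-1/p}$, then*
$$
\mathcal R(r)\asymp\big(S^2\min\{S,\log(eN)\}\big)^{-1/d}.
$$
*If $r\ge S^{-1/d}$, then $\mathcal R(r)\asymp r$.*

*(b) For $p=1$ and every $r$, the bounds (2) and (3) differ by a factor of at most $C\log(eL)$.*

*(c) For $p=2$, they differ by at most $C(\log(eL))^{3/d}$ outside the window $aL^{-2/(d-2)}<r<S^{-1/d}$, and by at most $CL^{2/d}$ inside it.*

### 3.4 Comparison with the Sinkhorn radius

Let $\rho_{\rm SD}$ be the bound on $W_p^p$ from Anonymous (2026, Theorems 3.1 and 3.2), with their parameter $\eta\in(0,\tau)$. It is the $\lceil(N+1)(1-\tau+\eta)\rceil$-th smallest Sinkhorn score plus an entropic correction and a concentration correction.

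**Proposition 3.2 (Domination).** *(a) If $Q_x\equiv U$, then $\mathbb E\rho_{\rm SD}^{1/p}\ge cS^{-1/d}$. This holds for every model, every $N$, every regularization parameter and every number of generated samples.*

*(b) If $\hat r'$ is valid at miscoverage level $\tau'=\eta(1-\tau)/(1-\eta)$, then $\min\{\rho_{\rm SD}^{1/p},\hat r'\}$ is valid at level $\tau$.*

The proof is in Appendix E. Taking $\hat r'$ from Theorem 3.1, with any $\tau_0<\tau'$, gives a radius that satisfies (2) and never exceeds the Sinkhorn radius.

## 4 Consequences for Robust Decisions

Let $f(x,z,\cdot)$ be an $\ell$-Lipschitz loss. Suppose $\hat z$ minimizes the worst-case expected loss over the ball of radius $\hat r$ around $Q_x$, with optimal value $\hat v$.

**Corollary 4.1 (Decision certificate).** *With probability at least $1-\tau$, at $x=X^{\rm test}$,*
$$
P_xf(x,\hat z,\cdot)\ \le\ \hat v\ \le\ \inf_zP_xf(x,z,\cdot)+2\ell\,\hat r .
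$$

*Proof.* On the coverage event $P_x$ lies in the ball, which gives the first inequality. Every member of the ball is then within $W_1$ distance $2\hat r$ of $P_x$, which gives the second. ∎

## 5 Conclusion

For accurate predictors, the minimax radius of a valid Wasserstein ambiguity set is $(S^2\min\{S,\log(eN)\})^{-1/d}$, compared with $S^{-1/d}$ for Sinkhorn calibration. These are statements about rates. The constants depend on the dimension and are not optimized, and the limit $S^{-3/d}$ requires exponentially many contexts. The rule is intended for final calibration of a frozen predictor and is not differentiable. We have not determined the rates for $d\le6p$, or closed the remaining factors in Corollary 3.1(b) and (c).

## A Proof of the Simulation Lemma

**Step 1: one coin.** Let $y=1-2Pf$. Let $Y_0,\dots,Y_{m-1}$ be averages of $1-2f$ over disjoint batches of $B$ samples. They have mean $y$ and variance at most $(1-y^2)/B$. Define
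$$
A_0=1,\qquad A_1=Y_0,\qquad A_{j+1}=2Y_jA_j-A_{j-1}.
$$
Let $\mathsf U_j$ be the Chebyshev polynomials of the second kind. Variation of constants gives
$$
A_m=\mathsf T_m(y)+\sum_{j<m}e_j\,\mathsf U_{m-1-j}(y)\,(Y_j-y)A_j,
$$
where $e_0=1$ and $e_j=2$ for $j\ge1$. The summands are martingale differences, and $(1-y^2)\mathsf U_j(y)^2\le1$. Hence $\mathbb EA_m=\mathsf T_m(y)$ and
$$
\operatorname{Var}A_m\le\frac4B\sum_{j<m}(1+\operatorname{Var}A_j).
$$
By induction, $1+\operatorname{Var}A_m\le(1+4/B)^m$.

**Step 2: all coins.** Condition on the first step of the test. The rejection indicator, as a function of the signs, has a multilinear extension $\psi$. This extension and all its mixed partial derivatives are bounded by $1$ on the cube.

Let $y_l$ be the coin means, and let $\hat y_l$ be their estimates from Step 1, computed on disjoint fresh samples. Put $\phi=\psi(\hat y)$. Independence gives $\mathbb E\phi=\psi(y)$, the conditional rejection probability. The terms of the Taylor expansion of $\psi$ at $y$ are orthogonal, so
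$$
\mathbb E\phi^2=\sum_I(\partial_I\psi(y))^2\prod_{l\in I}\operatorname{Var}\hat y_l\le\prod_l(1+\operatorname{Var}\hat y_l)\le e^{4M/B}.\qquad∎
$$

## B Construction of the Tolerant Wasserstein Test

### B.1 Comparing a mean with a known value

**Lemma B.1.** *Let $v_0,\xi\in(0,\frac12]$ and $u\in(0,1]$. Coins of total order $C\log(1/\xi)/(u\sqrt{v_0})$ yield a bit with the following properties. It equals $1$ with probability at least $1-\xi$ if $|Pf/v_0-1|\ge u$, and with probability at most $\xi$ if $|Pf/v_0-1|\le u/50$.*

*Proof.* Put $\theta=\arccos(1-2Pf)$, $\theta_0=\arccos(1-2v_0)$ and $M=\lceil13/(u\sqrt{v_0})\rceil$. The map $v\mapsto\arccos(1-2v)$ has derivative $(v(1-v))^{-1/2}$. In the first case, therefore, $|\theta-\theta_0|\ge u\sqrt{v_0/2}\ge9/M$. In the second, $|\theta-\theta_0|\le3u\sqrt{v_0}/50\le1/M$.

Let $m$ be the difference of two independent uniform elements of $\{1,\dots,M\}$. The Fejér kernel $F(w)=\mathbb E\cos(mw)=|M^{-1}\sum_{j=1}^Me^{ijw}|^2$ satisfies
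$$
\max\{0,1-M^2w^2/2\}\le F(w)\le\frac{\pi^2}{M^2\operatorname{dist}(w,2\pi\mathbb Z)^2}.
$$
A coin of order $|m|$, multiplied by $\cos(m\theta_0)$, has mean $\frac12[F(\theta-\theta_0)+F(\theta+\theta_0)]$. Since $\operatorname{dist}(\theta+\theta_0,2\pi\mathbb Z)\ge|\theta-\theta_0|$, this mean is below $1/8$ in the first case and at least $1/4$ in the second. Repeat $C\log(1/\xi)$ times and apply Hoeffding's inequality. ∎

### B.2 Two procedures for a histogram

Consider a partition into $k$ cells with masses $P_i,Q_i$, and let $\Delta=\sum_i|P_i-Q_i|$. We use a weighted form of the reduction of Goldreich (2016). Given known $g_i\ge0$ with $\sum_ig_i\le C$ and an integer $k'\ge k$, put
$$
w_i=\frac{\lfloor k'(Q_i+g_i)\rfloor+1}{k'},\qquad Z=\sum_iw_i\in(1,C],\qquad K=k'Z .
$$
Split cell $i$ into $k'w_i$ abstract atoms. Transform a sample as follows. Keep its cell with probability $1/Z$, and otherwise draw a cell from the distribution $(w_i-Q_i)/(Z-1)$. Then choose a uniform atom of that cell.

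An atom of cell $i$ has probability $(1+\delta)/K$, where $\delta=(P_i-Q_i)/w_i$. Writing $\langle\cdot\rangle$ for the average over the $K\ge2$ atoms, we have
$$
\delta\ge-1,\qquad\langle\delta\rangle=0,\qquad\langle|\delta|\rangle=2\langle\delta_-\rangle=\Delta/Z .
$$
The mean of a $[0,1]$-valued function of the atom equals $Pf$ for a known $f:\Omega\to[0,1]$, so Lemma B.1 applies to it. Define $\chi_T=\langle\min\{\delta^2,T|\delta|\}\rangle$.

**Lemma B.2 (Estimation).** *For $\epsilon,\xi\in(0,\frac12]$, coins of total order $C\sqrt k\,(\epsilon\xi)^{-1}\log^2(1/\epsilon)$ yield $\hat\Delta\ge0$ with*
$$
\mathbb E\hat\Delta\le C(\Delta+\epsilon),\qquad\mathbb P\big(\Delta>C(\hat\Delta+\epsilon)\big)\le\xi .
$$

*Proof.* Take $g=0$ and $k'=k$. For each $u=2^{-l}\in[\epsilon,1]$, draw $\lceil u/(\epsilon\xi)\rceil$ independent uniform atoms. Apply Lemma B.1 to the mass of each, with $v_0=1/K$, precision $u$ and error probability $\epsilon$. This has the stated total order.

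Let $\hat\Delta$ be the sum over $u$ of $u$ times the fraction of ones, and let $\mu=\mathbb E\hat\Delta$. Summing geometric series gives
$$
\tfrac14\langle\min\{|\delta|,1\}\rangle-\epsilon\le\mu\le100\langle|\delta|\rangle+2\epsilon .
$$
Moreover $\langle\min\{|\delta|,1\}\rangle\ge\langle\delta_-\rangle=\Delta/(2Z)$. Finally $\operatorname{Var}\hat\Delta\le\epsilon\xi\mu$, so Chebyshev's inequality gives $\mathbb P(\hat\Delta<\mu/2-\epsilon)\le\xi$. ∎

**Lemma B.3 (Sampling a set and estimating its mass).** *Let $\epsilon,\xi\in(0,\frac12]$, $t\le K/2$ and $T=t\epsilon^2\ge1/\xi$. There is a coin test of size $(2t,\ C\epsilon^{-2}\sqrt{K/t}\,\log(1/\xi))$ with the following properties. If $\Delta\ge Z\epsilon$, it accepts with probability at most $C\xi$. For every $P$, it rejects with probability at most $C\xi+C\chi_T/\epsilon^2$. The constants are absolute.*

*Proof.* Draw a Poisson$(t)$ number of transformed samples, rejecting at once if this number exceeds $2t$. That event has probability at most $1/t\le\xi$, so we may analyze the uncapped draw.

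Let $A$ be the set of atoms hit, and let $\alpha=t/K\le\frac12$. Atoms belong to $A$ independently, with probabilities $\varphi(\delta)=1-e^{-\alpha(1+\delta)}$. Put $Y=\sum_A\delta$. The function $\frac12(\mathbf 1_A+(2t-|A|)/K)$ has mean $\alpha(1+Y/(2t))$. Apply Lemma B.1 to it with $v_0=\alpha$ and $u=\epsilon^2/44$, and reject if the bit is $1$. Up to error $\xi$, the test rejects when $|Y|\ge T/22$ and accepts when $|Y|\le T/1100$.

*Power.* Set $\delta'=\delta$ for $\delta\le1$ and $\delta'=\delta\varphi(1)/\varphi(\delta)$ otherwise. Then $Y\ge Y':=\sum_A\delta'$. Treating the two cases separately,
$$
\varphi(\delta)\delta'-\varphi(0)\delta\ge\frac\alpha e\min\{\delta^2,|\delta|\},\qquad
\varphi(\delta)(1-\varphi(\delta))\delta'^2\le4\alpha\min\{\delta^2,|\delta|\}.
$$
The first bound uses $\varphi'\ge\alpha/e$ on $[-1,1]$. The second uses $\varphi(1)\le2\alpha$ and, for $\delta>1$, $(1-\varphi)/\varphi\le1/(\alpha\delta)$.

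Since $\langle\delta\rangle=0$, we obtain $\mathbb EY'\ge t\chi_1/e$ and $\operatorname{Var}Y'\le4t\chi_1$. If $\Delta\ge Z\epsilon$, then $\chi_1\ge\langle\delta_-\rangle^2\ge\epsilon^2/4$. Chebyshev's inequality gives $Y\ge T/(8e)>T/22$ except with probability $C/T$.

*Tolerance.* Let $y=\chi_T/\epsilon^2=t\chi_T/T$. An atom with $\delta>T$ is hit with probability at most $2t\langle\delta\mathbf 1_{\delta>T}\rangle\le2y$. Let $Y''$ be the contribution of the other atoms to $Y$. Then
$$
|\mathbb EY''|=K\big|\langle(\varphi(\delta)-\varphi(0))\delta\mathbf 1_{\delta\le T}\rangle-\varphi(0)\langle\delta\mathbf 1_{\delta>T}\rangle\big|\le t\chi_T=Ty,
$$
and $\operatorname{Var}Y''\le t(1+T)\chi_T\le2T^2y$. Hence
$$
\mathbb P(|Y|>T/1100)\le\min\{1,C(y+y^2)\}\le C'y.\qquad∎
$$

### B.3 Transport estimates

Put $r=W_p(P,Q)$ and $H_j=2^jh$ for $0\le j\le J$, where $H_J\le2$. As in Indyk & Thaper (2003), shift nested grids of sides $H_j$ by one uniform vector in $[0,H_J)^d$. At level $j$ there are $k_j\le(5/H_j)^d$ cells meeting $\Omega$. Let $\Delta_j$ be the $\ell_1$ discrepancy of $P$ and $Q$ on these cells. Let $P^J,Q^J$ be the images of $P,Q$ on the cell centers of level $J$.

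We use the standard tree bound (see Weed & Bach, 2019). Let $\mathcal A_0,\dots,\mathcal A_J$ be successively coarser partitions whose cells have diameters at most $d_j$. Two subprobability measures $\mu,\mu'$ that agree on $\mathcal A_J$ have a coupling of cost at most
$$
d_0^p+\sum_{j<J}d_{j+1}^p\sum_{A\in\mathcal A_j}|\mu(A)-\mu'(A)|.
$$
The coupling matches as much mass as possible within cells, from fine to coarse.

**Lemma B.4.** *For every shift,*
$$
r^p\le C\Big[h^p+\sum_{j<J}H_j^p\Delta_j+W_p^p(P^J,Q^J)\Big]. \tag{4}
$$
*For every shift, the empirical measure $\hat P$ of $\lceil s\rceil$ samples satisfies*
$$
\mathbb EW_p^p(\hat P^J,P^J)\le CH_J^{p-d/2}s^{-1/2}. \tag{5}
$$
*On average over the shift,*
$$
\mathbb E\Delta_j\le Cr/H_j,\qquad\mathbb EW_p^p(P^J,Q^J)\le C(r^p+rH_J^{p-1}). \tag{6}
$$

*Proof.* An optimal coupling of $P^J$ and $Q^J$ has off-diagonal mass $m\le W_p^p(P^J,Q^J)/H_J^p$. Remove the corresponding mass from $P$ and $Q$, proportionally within cells. It can be transported at cost $CW_p^p(P^J,Q^J)$. The remainders agree at level $J$ and have discrepancies at most $\Delta_j+2m$. The tree bound gives (4).

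For (5), apply the tree bound to the cell centers, starting from singletons and grouping dyadically. At side $H$ the expected discrepancy is at most $CH^{-d/2}s^{-1/2}$. Since $d>2p$, the sum is dominated by $H=H_J$.

For (6), optimally couple $P$ and $Q$. Two points $x,y$ are separated at level $j$ with probability at most $\sqrt d\,\|x-y\|/H_j$. Their level-$J$ centers coincide if they are not separated, and are otherwise at distance at most $\|x-y\|+\sqrt dH_J$. ∎

The next lemma is the source of the third term in (1). It uses the fact that a cell can gain much mass only by drawing it from far away.

**Lemma B.5.** *Fix a level of side $H$ and $T\ge1$. There are weights $g_i$, depending only on $Q$, $T$ and the grid, such that $\sum_ig_i\le C$ and, for any choice of $k'$,*
$$
\mathbb E\chi_T\le C\big[r/H+(r/H)^pT^{1-p/d}\big].
$$

*Proof.* Index the cells by $\mathbb Z^d$ with the maximum norm, and let $R=T^{1/d}$. Put
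$$
g_i=\sum_{|i-l|=1}Q_l+R^{p-d}\sum_{2\le|i-l|\le R}\frac{Q_l}{|i-l|^p}.
$$
Since $p<d$, these weights have bounded sum.

Let $\pi_{il}\le Q_l$ be the mass that an optimal coupling moves from cell $l$ of $Q$ to cell $i$ of $P$. Then $m=\sum_{i\ne l}\pi_{il}$ has $\mathbb Em\le Cr/H$, and
$$
V:=\sum_{|i-l|\ge2}\pi_{il}|i-l|^p\le(2r/H)^p .
$$
Write $|P_i-Q_i|\le o_i+x_i+y_i+z_i$. Here $o_i$ is the outflow from cell $i$, and $x_i,y_i,z_i$ are its inflows from distance $1$, from distances in $[2,R]$, and from distances above $R$. Both $o_i$ and $x_i$ are at most $w_i$. By Cauchy–Schwarz, with sums over $2\le|i-l|\le R$,
$$
y_i^2\le\Big(\sum_l\pi_{il}|i-l|^p\Big)\Big(\sum_l\frac{Q_l}{|i-l|^p}\Big)\le R^{d-p}w_i\sum_l\pi_{il}|i-l|^p .
$$
Also $T\sum_iz_i\le R^{d-p}V$. Consequently
$$
Z\chi_T=\sum_i\min\Big\{\frac{(P_i-Q_i)^2}{w_i},\,T|P_i-Q_i|\Big\}
\le16\sum_i\Big(o_i+x_i+\frac{y_i^2}{w_i}+Tz_i\Big)\le32\,(m+R^{d-p}V).
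$$
Take expectations over the shift. ∎

### B.4 Proof of Proposition 3.1

**Step 1: the test.** Let $\kappa=\max\{1,h^{-d}/n\}\le s$. Let $J\ge0$ be minimal with $2^{J(d-2p)}\ge h^{-d}/s$. Then the right side of (5) is at most $Ch^p$, and
$$
2^J\le2(\kappa\lambda)^{1/(d-2p)}. \tag{7}
$$
If $J\ge1$, then $(H_J/2)^{d-2p}<h^{-2p}/s\le s^{6p/d-1}\le1$. Thus $H_J\le2$ in all cases.

Fix $\gamma=1/100$ and a small $\beta_0>0$. At level $j<J$, write $z=2^j$ and set
$$
\epsilon_j=\tfrac12z^{-p-\gamma},\qquad\xi_j=\beta_0z^{-\gamma},\qquad t_j=4\kappa z^{-\gamma}/\beta_0 .
$$
Call the level *fine* if $z^{d-2p-1/2}\le\kappa$, and *intermediate* otherwise. Since $d\ge6p+1$, fine levels satisfy
$$
\kappa\ge z^{4p+1/2}. \tag{8}
$$
At fine levels, run Lemma B.3 with the weights of Lemma B.5 and $k'=\max\{k_j,\lceil2t_j\rceil\}$. Its hypothesis holds because $T_j=\kappa z^{-2p-3\gamma}/\beta_0\ge1/\xi_j$ by (8). At intermediate levels, compute $\hat\Delta_j$ from Lemma B.2. Reject if a fine test rejects, or if
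$$
\hat V:=\sum_{j\text{ intermediate}}H_j^p\hat\Delta_j+W_p^p(\hat P^J,Q^J)>C_1h^p .
$$
Choose $\beta_0$ so that the error terms $\xi_j$ and $C\xi_j$ in the two lemmas sum to at most $\beta/4$. The constant $C_1$ is chosen in Step 3.

**Step 2: size.** The number of samples is at most $\lceil s\rceil+\sum_j2t_j\le Cs$. We have $k_j\le Cn\kappa z^{-d}$. An intermediate level therefore uses total order at most
$$
C\sqrt{n\kappa}\,z^{-d/2+p+2\gamma}\log^2(2z)\le C\sqrt n\,z^{-1/4+2\gamma}\log^2(2z).
$$
A fine level uses total order at most
$$
C\log(2z)\,z^{2p+2\gamma}\big(\sqrt n\,z^{-d/2+\gamma/2}+1\big)\le C\sqrt n\,z^{-1/4+2\gamma}\log(2z),
$$
by (8) and $\kappa\le n$. The sum over levels is at most $C\sqrt n$.

**Step 3: tolerance.** Let $\Gamma=1$ if $J=0$, and $\Gamma=\max\{\kappa^{1/p-1/d},\Lambda_p(\lambda)\}$ otherwise.

We first check that the hypothesis of (b) implies $y:=r\Gamma/h\le1/C_*$. It gives $r\le h/C_*$ directly. If $J\ge1$, then $h<s^{-1/d}$, so it also forces $\Lambda_p(\lambda)r\le h/C_*$. If $\kappa>1$, then
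$$
r\kappa^{1/p-1/d}/h=\big(n^{-1/d}(n^{1/d}r)^{p/d}/h\big)^{d/p}\le1/C_* .
$$

Next, $\sum_{j\le J}2^{j(p-1)}\le C\Gamma$. This is trivial for $J=0$. For $p=1$ it follows from $J+1\le C\log(e\kappa\lambda)$. For $p=2$, use (7) with $\kappa\le\Gamma^{2d/(d-2)}$ and $\lambda\le\Gamma^{d/2}$, noting that $2d/(d-2)+d/2\le d-4$ for $d\ge13$. Thus (5), (6) and Lemma B.2 give
$$
\mathbb E\hat V\le C\Big(h^p+r\sum_{j\le J}H_j^{p-1}\Big)\le Ch^p .
$$
This used only $y\le1$. We can therefore fix $C_1$, independently of $C_*$, so that $\mathbb P(\hat V>C_1h^p)\le\beta/4$.

At a fine level, Lemma B.5 gives
$$
\mathbb E\chi_{T_j}/\epsilon_j^2\le Cy\,z^{2p-1+2\gamma}\kappa^{-(1/p-1/d)}+Cy^pz^{-p+2p^2/d+2\gamma}\le Cy\,z^{-1/4}.
$$
Here we used $2p/d<1/3$, and $\kappa^{1/p-1/d}\ge z^{10/3}$ from (8). The total rejection probability is at most $\beta/2+Cy$. This is at most $\beta$ when $C_*$ is large.

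**Step 4: power.** Fix any $P$. By Lemmas B.2 and B.3, (5) and Markov's inequality, the following hold together with probability at least $1-\beta$:

- every fine level that accepts has $\Delta_j\le C\epsilon_j$;
- every intermediate level has $\Delta_j\le C(\hat\Delta_j+\epsilon_j)$;
- $W_p^p(\hat P^J,P^J)\le Ch^p$.

Since $\sum_jH_j^p\epsilon_j\le Ch^p$, acceptance on this event implies $r\le Ch$ by (4). Enlarging $C_*$ proves (a). ∎

## C Proof of the Coverage and Size Guarantee

If the rule returns $\sqrt d$ by default, then coverage is certain. In that case $S$ or $N$ is bounded by a constant, and the size claims hold after enlarging $C$.

Otherwise let $M=C_*\sqrt n\le C_*s\le S/4$. Then $B\ge S/(4M)$, and the simulation uses at most $C_*s+BM\le S$ samples. Also $4M/B\le16M^2/S=\lambda/2$, so $\mathbb E\phi_{h,i}^2\le\sqrt{eN}$.

Let $\mu_h=\mathbb E\phi_{h,i}$, which is the probability that the coin test rejects at a random context. Each group mean deviates from $\mu_h$ by more than $\beta$ with probability at most $1/4$. There are at least $c\sqrt N$ groups, so for $N\ge N_0$,
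$$
\mathbb P(|\hat\mu_h-\mu_h|>\beta)\le e^{-c\sqrt N}\le\beta. \tag{9}
$$

**Coverage.** Call $h$ *bad* if $\mathbb P(W(X)>C_*h)>\tau_0+4\beta$. By Proposition 3.1(a), a bad $h$ has $\mu_h>\tau_0+3\beta$. If $\hat h$ is bad, then the largest bad grid value passed. That value is deterministic, so (9) bounds the probability of this event by $\beta$. The miscoverage is therefore at most $\tau_0+5\beta=\tau$.

**Size.** Take a model in $\mathcal M(r)$. Since $\Phi$ is increasing, Proposition 3.1(b) gives $\mu_h\le\tau_0+\beta$ for every grid value $h\ge C_*\Phi(r)$. By (9), all these values pass except with probability $C\log(eS)e^{-c\sqrt N}$. On that event,
$$
\hat r\le C\max\{\Phi(r),(sn)^{-1/d}\}.
$$
This also holds if there is no such grid value, because $\hat r\le\sqrt d$. Since $s\asymp S$ and $\lambda\asymp L$, we obtain (2). If $N\ge S$, the exceptional event contributes at most $CS^{-3/d}\le C\Psi(r)$ to $\mathbb E\hat r$. ∎

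## D Proof of the Lower Bound

For the term $r$, choose a mixture $P$ of $U$ and $\delta_0$ with $W_p(P,U)=r$, and let $P_x\equiv P$. Validity gives $\mathbb E\hat r\ge(1-\tau)r$. For the other two terms, put $\beta=\min\{\tau_0/2,(1-\tau)/4\}$.

### D.1 Reduction to two priors

**Lemma D.1.** *Let $\Pi_0,\Pi_1$ be priors on distributions on $\Omega$ such that*
$$
\Pi_0(W_p(P,U)>r)\le\beta,\qquad\Pi_1(W_p(P,U)<h)\le\beta .
$$
*Suppose that $\int P^{\otimes S}d\Pi_0$ and $\int P^{\otimes S}d\Pi_1$ are within total variation distance $\beta/N$. Then every valid rule has $\sup_{\mathcal M(r)}\mathbb E\hat r\ge(1-\tau)h/2$.*

*Proof.* We randomize the model, as in Barber (2020). Let $X$ be uniform on $k$ points, draw the $P_x$ independently from one of the priors, and let $k\to\infty$.

Under $\Pi_1$, validity gives $\mathbb P(\hat r<h)\le\tau+\beta$. The calibration features are distinct with probability $1-o(1)$, so the two laws of the data are within total variation distance $\beta+o(1)$. Under $\Pi_0$ we therefore have $\mathbb P(\hat r\ge h)\ge(1-\tau)/2-o(1)$. By the law of large numbers, the model drawn under $\Pi_0$ belongs to $\mathcal M(r)$ with probability $1-o(1)$. ∎

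**Tiling.** Divide $\Omega$ into $b=\lfloor(S/L)^{1/d}\rfloor^d$ equal cubes, called blocks, so that $2^{-d}S/L\le b\le S/L$. Let $D=\lceil C_2L\rceil$ with $C_2$ large.

With probability at least $1-\beta/N$, no block receives more than $D$ of $S$ independent uniform block labels. This is certain if $L=S$. Otherwise $L=\log(eN)$, and the binomial tail bound gives failure probability at most $b2^{-D}\le N2^{-D}\le\beta/N$.

Suppose that two priors $\nu_0,\nu_1$ satisfy
$$
\int P^{\otimes D}d\nu_0=\int P^{\otimes D}d\nu_1. \tag{10}
$$
Define $\Pi_i$ by placing in each block an independent rescaled draw from $\nu_i$, with mass $1/b$. Given block labels with no count above $D$, the two sample laws coincide. Hence the total variation hypothesis of Lemma D.1 holds.

We also use the implication
$$
P\text{ puts mass at least }\tfrac14\text{ on at most }k\text{ points}\quad\Longrightarrow\quad W_p(P,U)\ge ck^{-1/d}. \tag{11}
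$$
It holds because balls of radius $c'k^{-1/d}$ around those points have total volume at most $1/8$.

### D.2 Small-range distributions

Let $\mathcal N=\{0,1,\frac12,\frac13,\dots\}$. For $u=1/k$, let $E_u$ be the empirical measure of $k$ independent uniform points, and let $E_0=U$.

In $j$ draws from $E_u$, a given pattern of coincidences with $l$ classes has probability $u^{j-l}\prod_{i<l}(1-iu)$. Given the pattern, the distinct points are independent and uniform. Thus $\mathbb E[E_u^{\otimes j}]$ is a polynomial of degree at most $j$ in $u\in\mathcal N$.

The next estimate is the one underlying the small-range theorem of Zhandry (2012). We include a proof.

**Lemma D.2.** *If $g$ is a polynomial of degree at most $D$ and $u\in\mathcal N$, then $|g(u)-g(0)|\le53D^3u\sup_{\mathcal N}|g|$.*

*Proof.* Put $K=8D^3$. The claim is trivial for $u>1/K$. Otherwise, interpolate at $0$ and at the points $1/k_l$, where $k_l=\lceil K/l^2\rceil$ and $1\le l\le D$. The Lagrange polynomial of the node $1/k_l$ is bounded at $u$ by
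$$
u\,k_l\prod_{j\ne l}\frac{k_l}{|k_j-k_l|}.
$$
Without rounding, this would equal
$$
\frac{uK}{l^2}\cdot\frac{2(D!)^2}{(D-l)!\,(D+l)!}\le\frac{2uK}{l^2}e^{-l^2/(2D)}.
$$
Rounding multiplies the numerator by at most $e^{Dl^2/K}$. It changes each difference by a relative amount of at most $j^2l^2/(K|j^2-l^2|)\le l^2/(8D^2)$. Together these effects multiply the bound by at most $e^{3l^2/(8D)}$, so it remains below $2uK/l^2$. Apply the interpolation formula to $g-g(0)$ and use $32\sum_ll^{-2}<53$. ∎

### D.3 The term $(S^2L)^{-1/d}$

Take $1/u=\lceil53D^3b/\beta\rceil$. By Lemma D.2 and the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $\mathcal N$ with $\|\sigma\|\le\beta/b$ and
$$
g(u)-g(0)=\int g\,d\sigma\qquad\text{whenever }\deg g\le D .
$$
The positive measures $\delta_0+\sigma_+$ and $\delta_u+\sigma_-$ thus have equal moments through order $D$. Normalize them. Let $\nu_0$ and $\nu_1$ be the laws of $E_{u'}$ with $u'$ drawn from the first and the second, respectively. Then (10) holds.

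Under $\Pi_0$, with probability at least $1-\beta$, all blocks have $u'=0$, and so $P=U$. Under $\Pi_1$, with probability at least $1-\beta$, all blocks have $u'=u$. Then $P$ has at most $b/u\le Cb^2D^3\le CS^2L$ atoms. Now (11) and Lemma D.1 give the second term of (3).

### D.4 The term $a(r/a)^{p/d}$

We may assume $1/S\le(r/a)^p\le1$, since otherwise one of the first two terms dominates. Set
$$
\theta=\frac{\beta}{16d}\,(r/a)^p,\qquad D_1=1100D,\qquad R=4D_1^2 .
$$
Let $m$ be the smallest $d$-th power of an integer with $m\ge R$. Then $2^{-d}SL\le bm\le CSL$. Because $S\le e^L$, a large enough $C_2$ ensures $e^{-7D}\le\theta/m$.

We match moments in a Poisson model, in the manner of Wu & Yang (2016). The additional requirement here is that the null prior should move mass only over short distances.

**Step 1: matching moments while rarely changing mass.** Let $\mathcal G$ be the space of polynomials
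$$
G(v,u)=\sum_{j\le D_1}v^jg_j(u),\qquad\deg g_j\le j .
$$
Let $\|G\|$ be the supremum of $|G|$ on $[0,R]\times\mathcal N$, and $\|G\|'$ its supremum on $\{1\}\times\mathcal N$.

V. Markov's inequality (see Rivlin, 1990) states that a polynomial of degree at most $D_1$ bounded by $1$ on $[-1,1]$ has $j$-th derivative bounded there by $\mathsf T_{D_1}^{(j)}(1)\le D_1^{2j}/(2j-1)!!$. Rescaling to $[0,R]$ gives $\sup_{\mathcal N}|g_j|\le\|G\|/(2j)!$.

Apply Lemma D.2 to $\sum_{j\le j_0}g_j$, and separately to each remaining $g_j$. This gives
$$
|G(1,u)-G(1,0)|\le53u\Big[j_0^3\|G\|'+2\|G\|\sum_{j>j_0}\frac{j^3}{(2j)!}\Big].
$$
For $j_0=\lceil C\log m\rceil$, the right side is at most $Cu(\log D)^3\max\{\|G\|',m^{-2}\|G\|\}$. Fix the largest $u\in\mathcal N$ with $Cu(\log D)^3\le\theta$, so that
$$
u\ge c\,\theta/(\log D)^3. \tag{12}
$$
By Hahn–Banach, the functional $G\mapsto G(1,u)-G(1,0)$ is represented by $\sigma=\sigma'+\sigma''$. Here $\sigma'$ is supported on $\{v=1\}$, $\|\sigma'\|\le\theta$ and $\|\sigma''\|\le\theta/m^2$.

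Normalize $\delta_{(1,0)}+\sigma_+$ and $\delta_{(1,u)}+\sigma_-$ to obtain probability measures $\mu_0$ and $\mu_1$. They agree on $\mathcal G$. Each gives probability at least $1-2\theta$ to its main atom, and probability at most $\theta/m^2$ to $\{v\ne1\}$.

**Step 2: nearly equal sample laws.** Divide $\Omega$ into $m$ equal cells. Independently in each cell, draw $(v,u')\sim\mu_i$ and place there a rescaled copy of $E_{u'}$ with mass $v/m\le1$. Add $U$ to obtain a measure $\tilde P$. Let $\tilde\nu_i$ be the law of $P=\tilde P/\tilde P(\Omega)$.

Consider a Poisson process of intensity $100D\tilde P$. The contribution of one cell's random measure has the following law on $j$-point configurations, up to rescaling:
$$
\int\sum_{l\ge0}\frac{(-1)^l(100Dv/m)^{j+l}}{j!\,l!}\,\mathbb E[E_{u'}^{\otimes j}]\,d\mu_i(v,u').
$$
On any measurable set, the terms with $j+l\le D_1$ belong to $\mathcal G$, so they agree for $i=0,1$. The other terms, summed over $j$, have total norm at most $\sum_{k>D_1}(200D)^k/k!\le2^{-D_1}$.

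The whole process has at least $D$ points except with probability $e^{-12D}$. On that event, $D$ of its points chosen at random without replacement are i.i.d. from $P$, given $\tilde P$. Therefore the two laws $\int P^{\otimes D}d\tilde\nu_i$ are within total variation distance
$$
m2^{-D_1}+2e^{-12D}\le e^{-10D}.
$$

**Step 3: exactly equal sample laws.** By polarization, the symmetrization of $\delta_{x_1}\otimes\dots\otimes\delta_{x_D}$ equals
$$
\frac1{D!}\sum_{\emptyset\ne I\subseteq[D]}(-1)^{D-|I|}|I|^D\Big(\frac1{|I|}\sum_{l\in I}\delta_{x_l}\Big)^{\otimes D}.
$$
The absolute values of the coefficients sum to at most $(2e)^D$. Integrate this identity against the symmetric signed measure $\int P^{\otimes D}d(\tilde\nu_1-\tilde\nu_0)$. This represents that measure as $\int P^{\otimes D}d\omega$, where
$$
\|\omega\|\le2(2e)^De^{-10D}\le e^{-7D}\le\theta/m .
$$
Let $\nu_0$ and $\nu_1$ be the normalizations of $\tilde\nu_0+\omega_+$ and $\tilde\nu_1+\omega_-$. They satisfy (10).

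**Step 4: transport distances.** Call a draw from $\nu_i$ *regular* if it comes from $\tilde\nu_i$ and has $v=1$ in all $m$ cells. A draw is irregular with probability at most $2\theta/m$.

A regular draw gives each cell mass $1/m$, and it coincides with $U$ on cells with $u'=0$. Transporting within cells yields
$$
\mathbb E_{\nu_0}W_p^p(P,U)\le d^{p/2}\big(2\theta m^{-p/d}+2\theta/m\big)\le4d\,\theta\,m^{-p/d}.
$$
After tiling,
$$
\mathbb E_{\Pi_0}W_p^p(P,U)\le4d\,\theta\,(bm)^{-p/d}\le16d\,\theta a^p=\beta r^p .
$$
Hence $\Pi_0(W_p(P,U)>r)\le\beta$.

Under $\Pi_1$, call one of the $bm$ cells *good* if its block is regular and it has $u'=u$. Each cell is good with probability at least $1-4\theta$. By Markov's inequality, at least half the cells are good with probability at least $1-8\theta\ge1-\beta$. Each good cell carries mass $1/(2bm)$ on at most $1/u$ points. On this event, (11) and (12) give
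$$
W_p(P,U)\ge c\Big(\frac u{bm}\Big)^{1/d}\ge\frac{c\,a\,(r/a)^{p/d}}{(\log(eL))^{3/d}} .
$$
Lemma D.1 completes the proof of Theorem 3.2. ∎

## E Proof of the Comparison with the Sinkhorn Radius

Write $\rho_{\rm SD}=s_{(k)}+c_{\rm ent}+c_{\rm conc}$, where $k=\lceil(N+1)(1-\tau+\eta)\rceil$ and the two corrections are nonnegative constants. Let $\hat P_i$ and $\hat Q_i$ be the empirical measures of the observed and generated samples. We use two facts from Anonymous (2026).

- By their inequalities (28) and (39), $s_i+c_{\rm ent}\ge W_p^p(\hat P_i,\hat Q_i)$.
- By their Propositions 3.1 and G.1, $W(X_i)^p\le s_i+c_{\rm ent}+c_{\rm conc}$ with probability at least $1-\eta$, conditionally on $X_i$.

(a) For small $c$, the balls of radius $cS^{-1/d}$ around the $S$ observations have total volume at most $(1-\tau)/4$. Except with probability $(1-\tau)/2$, at least half the generated samples lie outside these balls. In that case $W_p(\hat P_i,\hat Q_i)\ge cS^{-1/d}/2$. Since $k\ge(1-\tau)N$, Markov's inequality shows that fewer than $k$ contexts are exceptions with probability at least $1/2$. The first fact then gives the claim.

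(b) Condition on the calibration data and $X^{\rm test}$. If $W(X^{\rm test})^p>\rho_{\rm SD}$, the second fact shows that a fresh test score exceeds $s_{(k)}$ with probability at least $1-\eta$. By exchangeability,
$$
(1-\eta)\,\mathbb P\big(W(X^{\rm test})^p>\rho_{\rm SD}\big)\le\mathbb P(s_{\rm test}>s_{(k)})\le\tau-\eta .
$$
The minimum of the two radii therefore has miscoverage at most $(\tau-\eta)/(1-\eta)+\tau'=\tau$. ∎
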